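\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Stability in Polynomial Network Behavioral-Feedback SIR Models\\ Is Decidable in Rank One and Undecidable in Rank Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network behavioral-feedback SIR model of Alutto, Cianfanelli, Como, and Fagnani, an equilibrium point is stable if a dominant eigenvalue is below the recovery rate, and unstable if it is above. We study how far this criterion extends to the case of equality. We first give a necessary and sufficient condition for stability when the eigenvalue is simple and the interaction matrix is analytic. For polynomial matrices and rational data, an algorithm checks this condition, so that stability is decidable in rank $1$. We then show that no algorithm exists when the eigenvalue is double, even for a fixed number of subpopulations and interaction matrices of rank at most $2$ with quadratic entries. In this class, neither the stable nor the unstable instances can be enumerated. Finally, no algorithm separates the models of this class whose fully susceptible state is stable from those in which arbitrarily small seeds infect $99\%$ of the population.
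\end{abstract}

\section{Introduction}
The first question asked of an epidemic model is whether a few infected individuals can start an outbreak. For the Susceptible-Infected-Recovered (SIR) model, the threshold theorem of \citet{KM} answers it by comparing the rate of new infections with the recovery rate $\gamma$. In network SIR models, where subpopulations infect one another through an \emph{interaction matrix} $A$, the first of these rates is replaced by a dominant eigenvalue \citep{Mei,ACCFa}.

Contact patterns also change during an epidemic. Following \citet{CS}, \emph{behavioral-feedback} models describe this by state-dependent infection rates. \citet{ACCFb} combined the two features in the network behavioral-feedback SIR (NBF-SIR) model, where $A=A(x,y)$ is a function of the vectors $x$ and $y$ of susceptible and infected fractions. With no assumption on rank or irreducibility, they proved that an equilibrium point $(x^*,\0)$ is stable if the dominant eigenvalue of $[x^*]A(x^*,\0)$ is smaller than $\gamma$, and unstable if it is larger. Their theorem leaves out the \emph{critical} case of equality. This case is relevant to their analysis, because the equilibrium points that they propose as targets for a planner lie on the boundary of the subcritical set.

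Critical cases have been studied from two sides. For epidemic models with an isolated disease-free equilibrium, a center manifold computation usually settles the matter \citep{vdDW,CCS}. These results do not cover the NBF-SIR model, whose equilibrium points form a continuum. For general polynomial vector fields, \citet{Arnold} asked whether an algorithm can decide stability. The problem was known to be NP-hard \citep{AMT}, and \citet{Korda} recently proved it undecidable, already for homogeneous fields of fixed dimension and degree. \citet{SLL} did the same for global asymptotic stability of homogeneous fields.

These undecidability results do not carry over directly to epidemics. An NBF-SIR model is very constrained: $x$ and $x+y$ are non-increasing, and every solution converges along a path of finite length. If $A$ has rank at most $2$, then all new infections are driven by two scalar quantities, however many subpopulations there are. One may therefore hope that the threshold criterion can be completed, at least in low rank. To the best of our knowledge, this question has not been addressed before.

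We make three contributions. First, we complete the criterion for analytic interaction matrices when $\gamma$ is a simple eigenvalue: stability is determined by the dominant eigenvalue along one curve (Theorem~\ref{thm:simple}). For polynomial matrices and rational data this gives an algorithm, which covers the rank-$1$ and the irreducible case (Corollary~\ref{cor:decidable}). Second, and this is our main result, we show that multiplicity one is the exact limit. From any Diophantine equation we construct an interaction matrix of rank at most $2$, with quadratic entries and a double critical eigenvalue, whose fully susceptible state is stable if and only if the first unknown takes infinitely many values on the integer solutions. Stability is thus undecidable, and in fact $\Pi^0_2$-hard, for a fixed number of nodes (Theorem~\ref{thm:main}). Third, we deduce that no algorithm separates stability from the infection of almost the whole population in this class (Corollary~\ref{cor:gap}).

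Several ingredients come from earlier work. The detection of integers by sines is due to \citet{Richardson}, and \citet{Laczkovich} removed the constant $\pi$ from such encodings. As in \citet{Korda}, one variable accumulates the output of an auxiliary system, and penalties deal with inconsistent initial conditions. We also use the normal form of single-input control systems \citep{Isidori} and the replacement of monomials by new variables \citep{Brenig}. The new step is a mechanism by which two infectious subpopulations drive a whole computation, and stop the epidemic according to its outcome, within the constraints above.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:simple} treats simple critical equilibrium points, and Section~\ref{sec:double} contains the rank-$2$ construction. Section~\ref{sec:conclusion} closes with open questions. The arithmetic part of the construction is proved in Appendix~\ref{app}.

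\subsection{Notation}
We write $\1$ and $\0$ for the vectors of ones and zeros, $[x]$ for the diagonal matrix with diagonal $x$, and $|x|$ for the Euclidean norm. Vector inequalities are entry-wise. The spectral radius of a nonnegative matrix $K$ is $\lambda_{\max}(K)$, and multiplicities of eigenvalues are algebraic. A dot denotes $\de/\de t$. Along curves, a prime denotes $\de/\de s$, where $s$ is a variable that measures cumulative infections. Unless stated otherwise, the constants in $O(\cdot)$ may depend on the equations but not on the solution.

\section{Model definition}\label{sec:model}
The NBF-SIR model with $n$ subpopulations, or nodes, is
\begin{equation}\label{eq:model}
\dot x=-[x]A(x,y)y\,,\qquad \dot y=[x]A(x,y)y-\gamma y\,,
\end{equation}
where $\gamma>0$, and the $n\times n$ matrix $A$ is nonnegative on $[0,1]^{2n}$ and $\mc C^1$ on a neighborhood of this cube. The state space
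$$\mc S=\{(x,y)\in[0,1]^{2n}:\ x+y\le\1\}$$
is positively invariant, and its equilibrium points are the states with $y=\0$ \citep[Proposition~1]{ACCFb}. Stability always means Lyapunov stability with respect to initial conditions in $\mc S$. Let
$$K(x)=[x]A(x,\0)\,.$$

\begin{prop}[{\citealp[Theorem~1]{ACCFb}}]\label{prop:source}
The equilibrium point $(x^*,\0)$ is stable if $\lambda_{\max}(K(x^*))<\gamma$, and unstable if $\lambda_{\max}(K(x^*))>\gamma$.
\end{prop}

We call $(x^*,\0)$ \emph{critical} if $\lambda_{\max}(K(x^*))=\gamma$. A critical equilibrium point is \emph{simple} or \emph{double} if the eigenvalue $\gamma$ of $K(x^*)$ has multiplicity one or two, respectively.

\begin{rem}\label{rem:simple}
A critical equilibrium point is simple if $K(x^*)$ has rank $1$, since $0$ is then an eigenvalue of multiplicity $n-1$. It is also simple if $K(x^*)$ is irreducible, by the Perron--Frobenius theorem.
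\end{rem}

\section{Stability of simple critical equilibrium points}\label{sec:simple}
Let $(x^*,\0)$ be a simple critical equilibrium point. Near $x^*$ there are $\mc C^1$ functions $\lambda,v,l$ such that
$$Kv=\lambda v\,,\qquad l^TK=\lambda l^T\,,\qquad \1^Tv=l^Tv=1\,,\qquad \lambda(x^*)=\gamma\,.$$
For $x$ in $[0,1]^n$ close to $x^*$, we have $\lambda(x)=\lambda_{\max}(K(x))$ and $v(x)\ge\0$, and $v_i(x)=0$ whenever $x_i=0$. Hence the solution of
\begin{equation}\label{eq:phi}
\phi'=-v(\phi)\,,\qquad \phi(0)=x^*
\end{equation}
stays in $[0,1]^n$ for small $s\ge0$. It is the path along which a small epidemic depletes the susceptible individuals. The proof below divides the vector field by the prevalence, as is customary near a manifold of equilibria \citep{Liebscher}.

\begin{thm}\label{thm:simple}
Let $(x^*,\0)$ be a simple critical equilibrium point of \eqref{eq:model}. Then:
\begin{enumerate}
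\item[(i)] if $\lambda(\phi(s))<\gamma$ for all small $s>0$, it is stable;
\item[(ii)] if $\lambda(\phi(s))\ge\gamma$ for all small $s>0$, it is unstable;
\item[(iii)] if $A(\cdot,\0)$ is analytic near $x^*$, it is stable if and only if the Taylor series of $\lambda(\phi(s))-\gamma$ at $s=0$ is nonzero and its first nonzero coefficient is negative.
\end{enumerate}
\end{thm}

\begin{proof}
By rescaling time, assume that $\gamma=1$. Take a solution with $y(0)\ne\0$ that starts at distance $\delta$ from $(x^*,\0)$. Then $Y=\1^Ty$ is positive, and $s=\int_0^tY\de t$ can be used as independent variable. Put
$$\Pi=I-vl^T\,,\qquad \eta=l(x)^Ty\,,\qquad \zeta=\Pi(x)y\,,\qquad \Lambda(s)=\int_0^s\big(\lambda(\phi(r))-1\big)\de r\,.$$
As long as $x$ stays in a small neighborhood of $x^*$, we have $\dot x=O(Y)$ and $\dot y=(K(x)-I)y+O(Y^2)$. Therefore
$$\dot\eta=(\lambda(x)-1)\eta+O(Y^2)\,,\qquad \dot\zeta=(K(x)\Pi(x)-I)\zeta+O(Y^2)\,.$$
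The eigenvalues of $K(x^*)\Pi(x^*)$ have modulus at most $1$ and differ from $1$, so $K(x^*)\Pi(x^*)-I$ is Hurwitz. In the norm given by a quadratic Lyapunov function of this matrix, $\frac{\de}{\de t}\|\zeta\|\le-c\|\zeta\|+O(Y^2)$ almost everywhere, with $c>0$. Thus
$$|\zeta(t)|+\int_0^t|\zeta|\de t=O(E)\,,\qquad E:=|\zeta(0)|+\int_0^tY^2\de t=|\zeta(0)|+\int_0^sY\de s\,.$$
Moreover, $\eta=Y+O(|\zeta|)$ and $y=Yv(x)+O(|\zeta|)$. Integrating $\dot x+\dot y=-y$ gives
$$x=x^*-\int_0^sv(x)\de s+O(\delta+Y+E)\,.$$
By Gronwall's inequality, $x-\phi(s)=O(\delta+Y+E)$ for $s$ below a small constant $s_0$. Integrating the equation of $\eta$ now yields
\begin{equation}\label{eq:key}
Y(s)=Y(0)+\Lambda(s)+O\Big(\delta s+|\zeta(0)|+\int_0^sY\de s\Big)\,.
\end{equation}
In particular $Y=O(\delta+s)$, and the state is at distance $O(\delta+s)$ from $(x^*,\0)$. For small $\delta$ and $s_0$, it follows by continuity that $x$ stays in the chosen neighborhood, and \eqref{eq:key} holds, as long as $s\le s_0$.

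(i) Here $\Lambda<0$ on $(0,s_0]$. Then \eqref{eq:key} and Gronwall's inequality give $Y=O(\delta)$, whence $0<Y(s)\le\Lambda(s)+O(\delta)$. Given $\varepsilon$ in $(0,s_0]$, the variable $s$ thus never reaches $\varepsilon$ if $\delta$ is small enough. This proves stability.

(ii) Here $\Lambda$ is non-decreasing on $[0,s_0]$. Start from $(x^*-\varepsilon v(x^*),\varepsilon v(x^*))$, which is in $\mc S$ for small $\varepsilon>0$. Then $Y(0)=\varepsilon$, $\delta=O(\varepsilon)$ and $\zeta(0)=O(\varepsilon^2)$. Gronwall's inequality gives $Y=O(\varepsilon+\Lambda(s))$, and substituting in \eqref{eq:key} we get
$$Y(s)=(\varepsilon+\Lambda(s))\big(1+O(\varepsilon+s)\big)\ge\varepsilon/2$$
for small $\varepsilon$ and $s_0$. Hence $s$ reaches $s_0$ in finite time. By then $\1^T(x+y)$ has decreased by $s_0$, which does not depend on $\varepsilon$.

(iii) The function $\lambda(\phi(s))$ is analytic, so either (i) or (ii) applies.
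\end{proof}

The condition in (iii) involves infinitely many coefficients. A known argument on chains of ideals \citep{NY,LZZ} reduces it to a finite computation.

\begin{cor}\label{cor:decidable}
Let $A$ be polynomial with rational coefficients, and let $\gamma$ and $x^*$ be rational. There is an algorithm that decides whether $(x^*,\0)$ is stable, provided this point is non-critical or simple. In particular, stability is decidable when $A(x^*,\0)$ has rank $1$ or $K(x^*)$ is irreducible.
\end{cor}

\begin{proof}
Compare the algebraic number $\lambda_{\max}(K(x^*))$ with $\gamma$. If they differ, apply Proposition~\ref{prop:source}. Otherwise, regard $v$ and $\lambda$ as independent variables, and put
$$\Gamma(x,v,\lambda)=(K(x)v-\lambda v,\ \1^Tv-1)\,,\qquad H=\partial\Gamma/\partial(v,\lambda)\,.$$
Since $\gamma$ is simple, $H$ is invertible at the rational point $\omega=(x^*,v(x^*),\gamma)$. The curve $(\phi,v(\phi),\lambda(\phi))$ is the solution through $\omega$ of $x'=-v$, $(v,\lambda)'=H^{-1}(\partial_x\Gamma)v$. Multiplying this field by $(\det H)^2$ makes it polynomial and preserves its oriented orbits near $\omega$.

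Let $p_0=\lambda-\gamma$, and let $p_{j+1}$ be the Lie derivative of $p_j$ along the polynomial field. By Hilbert's basis theorem, some $p_r$ belongs to the ideal generated by $p_0,\dots,p_{r-1}$, and the first such $r$ can be found with Gr\"obner bases. This ideal is closed under the Lie derivative, so it contains every $p_j$. By Theorem~\ref{thm:simple}(iii), the equilibrium point is stable if and only if the list $p_0(\omega),\dots,p_{r-1}(\omega)$ has a nonzero entry and the first such entry is negative. The last claim follows from Remark~\ref{rem:simple}.
\end{proof}

\begin{exmp}
In Example~4 of \citet{ACCFb}, $A_{ij}(x,\0)=2-x_i$, with $n=2$ and $\gamma=1$. The targets of the planner are the critical points $x^*=(1,0)$ and $x^*=(0,1)$. At the first one, $\phi(s)=(1-s,0)$ and $\lambda(\phi(s))=1-s^2$. The first-order term vanishes, and the second-order term shows that this target is stable. By symmetry, so is the other.
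\end{exmp}

\section{Undecidability for rank-2 interaction matrices}\label{sec:double}
We now show that Corollary~\ref{cor:decidable} cannot be extended to multiplicity two, or to rank $2$.

\begin{defn}
The model \eqref{eq:model} is a \emph{quadratic rank-$2$ model} if $\gamma=1$, the matrix $A=A(x)$ does not depend on $y$, and:
\begin{enumerate}
\item[(i)] all columns of $A$ except the first two are zero;
\item[(ii)] every entry is given as a sum of squares of affine functions with rational coefficients;
\item[(iii)] the upper-left $2\times2$ block of $A(\1)$ is the identity.
\end{enumerate}
\end{defn}

In such a model, the fully susceptible state $(\1,\0)$ is a double critical equilibrium point. For a polynomial $P$ in $\Z[z_1,\dots,z_m]$, let
$$\mc Z_P=\{z_1:\ z\in\Z^m,\ P(z)=0\}\,.$$

\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(i)] There is an algorithm that, given $P$ in $\Z[z_1,\dots,z_m]$ of degree at most $d$, with $m,d\ge1$, constructs a quadratic rank-$2$ model such that
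$$(\1,\0)\text{ is stable}\quad\Longleftrightarrow\quad\mc Z_P\text{ is infinite.}$$
The number of nodes depends only on $m$ and $d$.
\item[(ii)] There is an integer $n$ such that stability of $(\1,\0)$ in quadratic rank-$2$ models with $n$ nodes is $\Pi^0_2$-hard. In particular, it is undecidable, and neither the stable nor the unstable instances are recursively enumerable.
\end{enumerate}
\end{thm}

In the construction, only nodes $1$ and $2$ transmit. Their prevalence is so low that its split between them equilibrates much faster than susceptible individuals are depleted. The split then acts as a scalar control input, while the other nodes form a chain of integrators. Since nodes $1$ and $2$ decouple at $x=\1$, the resulting control law can be singular there, although $A$ is polynomial. This is the difference from \eqref{eq:phi}, which is regular. The singularity lets the epidemic follow an auxiliary system that oscillates faster and faster near $x=\1$ and searches for zeros of $P$.

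\subsection{The auxiliary system}
Let $\mc L=\Q[s,s^{-1},\xi_1,\dots,\xi_k]$.

\begin{defn}\label{def:test}
A \emph{test} is a triple $(F,T,L)$, where $L$ is a positive integer and:
\begin{enumerate}
\item[(i)] $F$ is in $\mc L^k$, and for every $j<k$ there is $\ell_j$ in $\Z$ such that $F_j-s^{\ell_j}\xi_{j+1}$ depends only on $s,\xi_1,\dots,\xi_j$;
\item[(ii)] $T=T_1/T_2$ with $T_1,T_2$ in $\mc L$, and $T_2\ge1$ and $T\ge|\xi|$ on $(0,1]\times\R^k$.
\end{enumerate}
A \emph{run} is a locally Lipschitz curve $\xi(s)$, defined on a subinterval of $(0,1]$, such that $|\xi'-F(s,\xi)|\le s^L$ almost everywhere.

The test \emph{passes} if there are $s_*,C>0$ and points $\xi^\sigma$, for $0<\sigma<s_*$, such that $T\le C$ along every run with $\xi(\sigma)=\xi^\sigma$ on an interval $[\sigma,s_1]$ with $\sigma\le s_1\le s_*$. The test \emph{fails} if no run on an interval $(0,s_1]$ satisfies $T\le1/s$ throughout.
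\end{defn}

The \emph{size} of a test is the largest among $k$, $L$, and the absolute values of the exponents in $F$, $T_1$, $T_2$. It does not involve the coefficients. Theorem~\ref{thm:main} rests on the next two results.

\begin{prop}\label{prop:test}
From $P$ one can compute a test, of size bounded in terms of $m$ and $d$, that passes if $\mc Z_P$ is finite and fails if $\mc Z_P$ is infinite.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{prop}\label{prop:realize}
From a test one can compute a quadratic rank-$2$ model in which $(\1,\0)$ is unstable if the test passes, and stable if the test fails. The number of nodes is bounded by a computable function of the size of the test.
\end{prop}

We build this model in Section~\ref{sec:construction} and analyze it in Section~\ref{sec:analysis}.

\subsection{Construction of the interaction matrix}\label{sec:construction}
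We choose positive integers $M,B,J,D,N$, in this order. Each of them can be computed from the size of the test alone, because a Laurent polynomial is bounded, up to a constant, by a power of $s$ that depends only on its exponents. All estimates are for small $s>0$ and for $q$ in $\R^k$ with $|q|\le1$.

\paragraph{Step 1: a chain of integrators.}
Let $\mc D=\partial_s+F\cdot\nabla_\xi$, and put
$$\Psi_j=\mc D^{j-1}(s^M\xi_1)=s^M(\mc D+M/s)^{j-1}\xi_1\,,\qquad j=1,\dots,k+1\,.$$
The exponents in $(\mc D+M/s)^{j-1}\xi_1$ are bounded independently of $M$. We can therefore choose $M$ so that
\begin{equation}\label{eq:small}
\Psi_j=O(s^2)\quad\text{whenever }|\xi|\le1/s\,,\qquad j=1,\dots,k+1\,.
\end{equation}
By Definition~\ref{def:test}(i) and induction, for $j\le k$ the function $\Psi_j$ equals $s^{M+\ell_1+\dots+\ell_{j-1}}\xi_j$ plus an element of $\mc L$ that depends only on $s,\xi_1,\dots,\xi_{j-1}$. Hence the map $q=\Psi(s,\xi):=(\Psi_1,\dots,\Psi_k)$ has an inverse $\xi=\Xi(s,q)$ with entries in $\Q[s,s^{-1},q]$. Put
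$$\Phi(s,q)=\Psi_{k+1}(s,\Xi(s,q))\,,\qquad \tau(s,q)=T(s,\Xi(s,q))\,.$$
In the new coordinates, $\xi'=F$ reads $q'=(q_2,\dots,q_k,\Phi)$. Choose $B$ so that $\partial_q\Xi$, $\tau$ and $\nabla\tau$ are $O(s^{-B})$, where $\nabla$ is the gradient in $(s,q)$. By the chain rule, for small $s$,
\begin{equation}\label{eq:run}
q'=(q_2,\dots,q_k,\Phi)+O(s^{L+B+1})\quad\Longrightarrow\quad \Xi(s,q(s))\text{ is a run.}
\end{equation}

\paragraph{Step 2: the control law and the growth rate.}
The input has to carry both the feedback $\Phi$ and a penalty $\vartheta$. Define
$$\vartheta=(s\tau^2)^B\,,\qquad J=2B^2+L+B+1\,,\qquad W=\Phi+s^J\vartheta\,,$$
and observe that $s^J\vartheta=O(s^{L+B+1})$.

Let $\psi$ be the Taylor polynomial of order $2J$ at $0$ of $r/(1+\sqrt{1-r^2})$, which is the local inverse of $r\mapsto2r/(1+r^2)$. Then $2\psi(r)/(1+\psi(r)^2)=r+O(r^{2J})$. This holds on all of $\R$, since the left-hand side is bounded. Write $\psi(W)=p_1/p_2$, where $p_1$ and $p_2$ are in $s\,\Q[s,q]$ and $p_2$ is a power of $s$ times a power of $T_2(s,\Xi)$. Put
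$$\alpha=(p_2+p_1)^2\,,\qquad\beta=(p_2-p_1)^2\,,\qquad\kappa=\alpha+\beta\,,\qquad U=\frac{\alpha-\beta}{\kappa}=\frac{2\psi(W)}{1+\psi(W)^2}\,.$$
Then $|U|\le1$ and $U=W+O(\Phi^{2J}+s^{2J})$. For $u$ in $[-1,1]$, define
$$G(s,q,u)=1-s^{-J}(u-\Phi)-s^{-J-1}\Phi^{2J}\,.$$
We call $(s,q,u)$ \emph{locked} if $|u-U(s,q)|\le s^{J+1}$. At a locked point, $u=\Phi+s^J\vartheta+O(\Phi^{2J}+s^{J+1})$, so that
$$G=1-\vartheta-(1+O(s))\,s^{-J-1}\Phi^{2J}+O(s)\,.$$
If also $\tau\le1/s$, then $|\Xi|\le1/s$, and $\Phi=O(s^2)$ by \eqref{eq:small}. Consequently,
\begin{align}
\text{locked}\ &\Longrightarrow\ G\le2-\vartheta\,,\label{eq:G1}\\
\text{locked and }\tau\le1/s\ &\Longrightarrow\ G=1-\vartheta+O(s)\,,\quad u=\Phi+O(s^{L+B+1})\,.\label{eq:G2}
\end{align}
Since $\kappa\ge2p_2^2$, we can choose $D$ so that $\kappa\ge s^D$, $\nabla U=O(s^{-D})$, and $s^DG$ is a polynomial. Set
$$N=3D+J+4\,,\qquad \mu_\pm(s,q)=s^NG(s,q,\pm1)\,.$$
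The functions $\mu_\pm$ are polynomials, and they are $O(s^{N-D})$.

\paragraph{Step 3: the nodes.}
Take $k+3$ \emph{basic} nodes, and identify
$$s=1-x_3\,,\qquad q_j=1-x_{3+j}-2s\,,\quad j=1,\dots,k\,.$$
On these nodes, we want the first two columns of $[x]A(x)$ to be close to
\begin{equation}\label{eq:target}
K^\circ=\begin{bmatrix}
1-\beta+\mu_+&\alpha\\
\beta&1-\alpha+\mu_-\\
1&1\\
2+q_2&2+q_2\\
\vdots&\vdots\\
2+q_k&2+q_k\\
3&1
\end{bmatrix}.
\end{equation}
The entries $\alpha$ and $\beta$ are squares, and every other entry equals $1$, $2$ or $3$ at $x=\1$. Near $\1$ we thus have $K^\circ_{ij}/x_i=c_{ij}\rho_{ij}^2$, with $c_{ij}$ in $\{1,2,3\}$ and $\rho_{ij}$ analytic with rational Taylor coefficients. Let $R_{ij}$ be the Taylor polynomial of order $N$ of $\rho_{ij}$ at $\1$.

To lower the degree, add a node $h$ for each monomial $x^h=x_1^{h_1}\cdots x_{k+3}^{h_{k+3}}$ of degree between $2$ and $N$. Let $\tilde R_{ij}$ be the affine function obtained from $R_{ij}$ by replacing each such monomial with the new coordinate $x_h$. For $j=1,2$, define
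\begin{equation}\label{eq:A}
A_{ij}=c_{ij}\tilde R_{ij}^2\quad(i\le k+3)\,,\qquad A_{hj}=\sum_{i=1}^{k+3}h_iA_{ij}\,,
\end{equation}
and let all other columns be zero. This is a quadratic rank-$2$ model whose number of nodes depends only on $k$ and $N$. By \eqref{eq:model} and \eqref{eq:A}, $x_h$ and $x^h$ have the same logarithmic derivative. Hence $x_h/x^h$ is constant along solutions that start near $(\1,\0)$.

\subsection{Behavior near the fully susceptible state}\label{sec:analysis}
Let $w=\1-x$ and $Y=y_1+y_2$. If $Y(0)=0$, then $x$ is constant. Otherwise $Y$ stays positive, and we put $u=(y_1-y_2)/Y$. In a neighborhood of $x=\1$,
\begin{equation}\label{eq:clock}
Y/2\le\dot s\le2Y\,,\qquad \dot w=O(Y)\,.
\end{equation}
Since $\0\le y\le w$ on $\mc S$, for small $|w(0)|$ we get
\begin{equation}\label{eq:w}
|y|\le|w|=O(s+|w(0)|)\qquad\text{as long as }s\le s_0\,,
\end{equation}
and in particular $|q|\le1$. Here and below, $s_0>0$ is a small constant that does not depend on the solution. We use $s$ as independent variable, and the argument $0$ refers to the time $t=0$.

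\begin{lem}\label{lem:reduced}
Let $0<\sigma<s_0$, and consider a solution with $Y(0)>0$ such that either
\begin{enumerate}
\item[(a)] $|w(0)|\le\sigma^{N+1}$; or
\item[(b)] $s(0)=\sigma$, $Y(0)=\sigma^{N+1}$, $w_i(0)\le3\sigma$ at the basic nodes, and $x_h(0)=x(0)^h$ at the others.
\end{enumerate}
Then, while $\sigma\le s\le s_0$,
\begin{equation}\label{eq:reduced}
q'=(q_2,\dots,q_k,u)+O(s^{N+1})\,,\qquad Y'=s^N\big(G+O(s)\big)\,,\qquad Y\le s^{N-D}\,.
\end{equation}
In this range, $(s,q,u)$ stays locked once it is locked, and it is locked whenever $s\ge2\sigma$.
\end{lem}

\begin{proof}
Put $\varepsilon=s^{N+1}+\sigma^{N+1}$. We have $x_h-x^h=O(\sigma^{N+1})$ in case (a), and $x_h=x^h$ in case (b). In both cases $|w|=O(s+\sigma)$ by \eqref{eq:w}, so Taylor's theorem gives $x_iA_{ij}=K^\circ_{ij}+O(\varepsilon)$ at the basic nodes. Recall that $G$ is affine in $u$. From \eqref{eq:target} we obtain
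\begin{align*}
\dot s&=Y(1+O(\varepsilon))\,,& \dot q&=Y\big((q_2,\dots,q_k,u)+O(\varepsilon)\big)\,,\\
\dot Y&=Y\big(s^NG+O(\varepsilon)\big)\,,& \dot u&=\alpha(1-u)-\beta(1+u)+O(s^{N-D}+\varepsilon)\,.
\end{align*}
For $s\ge\sigma$ we have $\varepsilon\le2s^{N+1}$, which gives the first two relations in \eqref{eq:reduced}. Integrating $Y'=O(s^{N-D}+\varepsilon)$ from the initial time gives $Y=O(s^{N-D+1}+\sigma^{N+1})$, and the third relation follows.

Let $\Delta=u-U$. We have $\alpha(1-u)-\beta(1+u)=-\kappa\Delta$, and $YU'=O(s^{N-2D})$ along the solution. Therefore
$$Y\Delta'=-\kappa\Delta+O(s^{D+J+4})\,.$$
If $|\Delta|\ge s^{J+1}$, then $\kappa|\Delta|\ge s^{D+J+1}$. Since $Y\le s^{2D+J+4}$, in this case
$$|\Delta|'\le-\tfrac12s^{-D-3}\le-s^{-2}\,.$$
Thus the inequality $|\Delta|\le s^{J+1}$ persists once it holds. It holds by the time $s=2\sigma$, because $|\Delta|\le2$ and $\int_\sigma^{2\sigma}s^{-2}\de s>2$.
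\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
\emph{Suppose that the test passes}, and take $s_0<\min\{s_*,1/C\}$. For small $\sigma$, start from
$$s=\sigma\,,\qquad q=\Psi(\sigma,\xi^\sigma)\,,\qquad u=U(\sigma,q)\,,\qquad Y=\sigma^{N+1}\,,\qquad x_h=x^h\,,\qquad x+y=\1\,.$$
By \eqref{eq:small}, $q=O(\sigma^2)$. So this state is in $\mc S$, it satisfies condition (b) of Lemma~\ref{lem:reduced}, and it tends to $(\1,\0)$ as $\sigma\to0$.

The solution is locked while $s\le s_0$. As long as $\tau\le1/s$, the curve $\Xi(s,q(s))$ is a run by \eqref{eq:G2}, \eqref{eq:reduced} and \eqref{eq:run}, and hence $\tau\le C<1/s$. By continuity, $\tau\le C$ while $s\le s_0$. Then $\vartheta=O(s)$, and \eqref{eq:G2} gives $Y'=s^N(1+O(s))>0$. By \eqref{eq:clock}, $s$ reaches $s_0$ in finite time. Since $s_0$ does not depend on $\sigma$, the point $(\1,\0)$ is unstable.

\emph{Suppose now that $(\1,\0)$ is unstable.} We show that the test does not fail. By \eqref{eq:w}, for every small enough $s_0$ there is a sequence of solutions with $|w(0)|\to0$ along which $s$ reaches $s_0$. Apply Lemma~\ref{lem:reduced}(a) to each of them, with $\sigma^{N+1}=|w(0)|$. By \eqref{eq:G1},
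\begin{equation}\label{eq:budget}
Y'\le s^N(3-\vartheta)\qquad\text{on }[2\sigma,s_0]\,.
\end{equation}
Since $2(N-D)\ge N+1$, for $s\ge\sqrt{2\sigma}$ this gives
$$Y\le(2\sigma)^{N-D}+3s^{N+1}\le4s^{N+1}\,.$$

We claim that $\tau\le1/s$ on $[\sqrt{2\sigma},s_0/2]$. Assume that $\tau>1/s_1$ at a point $s_1$ of this interval. Along the solution $\tau'=O(s^{-B})$. On $[s_1,s_1+s_1^B]$ we thus have $\tau\ge1/s_1-O(1)\ge1/(2s_1)$, and so $\vartheta\ge(4s_1)^{-B}>3$. By \eqref{eq:budget}, at $s=s_1+s_1^B$,
$$Y\le4s_1^{N+1}+3s_1^{N+B}-4^{-B}s_1^N<0\,.$$
This is impossible, and the claim follows.

By \eqref{eq:G2}, \eqref{eq:reduced} and \eqref{eq:run}, $\Xi(s,q(s))$ is then a run on $[\sqrt{2\sigma},s_0/2]$ with $|\xi|\le T\le1/s$. These runs are uniformly bounded and uniformly Lipschitz on compact subsets of $(0,s_0/2]$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly as $\sigma\to0$. The inequality that defines a run passes to the limit in its integral form. The limit is therefore a run on $(0,s_0/2]$ with $T\le1/s$.
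\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Combine Propositions~\ref{prop:test} and~\ref{prop:realize}. Nodes with zero rows and columns do not affect stability, so we may add some to make $n$ a function of $m$ and $d$.

(ii) Let $\mc W_e$ be the set of natural numbers on which the $e$-th Turing machine halts. The set $\{e:\mc W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete, so neither it nor its complement is recursively enumerable \citep[Chapter~IV]{Soare}. By the Davis--Putnam--Robinson--Matiyasevich theorem, every recursively enumerable subset of $\Z^2$ is a projection of the set of integer zeros of an integer polynomial \citep{Matiyasevich}. Applied to $\{(e,z_1):z_1\in\mc W_e\}$, this gives one polynomial $P(e,z)$ with $\mc Z_{P(e,\cdot)}=\mc W_e$ for every $e$. Now apply (i) to $P(e,\cdot)$, with $m$ and $d$ independent of $e$.
\end{proof}

\subsection{Consequences}
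An unstable model could produce only a very small outbreak. The next result shows that the difficulty remains if one only has to detect very large ones.

\begin{cor}\label{cor:gap}
For every $\varepsilon$ in $(0,1)$ there is $n$ such that no algorithm can tell which of the following holds for a quadratic rank-$2$ model with $n$ nodes, given that one of them does:
\begin{enumerate}
\item[(i)] $(\1,\0)$ is stable;
\item[(ii)] there are solutions that start arbitrarily close to $(\1,\0)$ and satisfy $\lim_{t\to\infty}\frac1n\sum_ix_i(t)<\varepsilon$.
\end{enumerate}
\end{cor}

\begin{proof}
Take the models with $n_0$ nodes from the proof of Theorem~\ref{thm:main}(ii). Add $\lceil2n_0/\varepsilon\rceil$ nodes with zero columns and with $A_{i1}=A_{i2}=\theta$, where $\theta$ is a positive integer. The new nodes do not influence the old ones, and they satisfy $x_i(t)=x_i(0)\exp(-\theta\int_0^tY\de t)$.

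If the original model is stable, then \eqref{eq:clock} shows that the enlarged one satisfies (i) for every $\theta$. If it is unstable, then \eqref{eq:clock} gives solutions that start arbitrarily close to $(\1,\0)$ and have $\int_0^\infty Y\de t\ge s_0/4$. The enlarged model then satisfies (ii) as soon as $\exp(-\theta s_0/4)<\varepsilon/2$. If the algorithm existed, we could run it in parallel for $\theta=1,2,\dots$, and some run would answer (ii) exactly when the original model is unstable. The set $\{e:\mc W_e\text{ is finite}\}$ would then be recursively enumerable, which is false.
\end{proof}

\begin{exmp}
The set of twin primes is recursively enumerable, so it equals $\mc Z_P$ for some $P$. Hence there is a quadratic rank-$2$ model whose fully susceptible state is stable if and only if the twin prime conjecture is true.
\end{exmp}

\begin{rem}
Theorem~\ref{thm:main}(ii) also limits methods that search for a certificate. Any sound family of finite, algorithmically checkable certificates of stability, such as polynomial Lyapunov functions with rational coefficients, misses some stable quadratic rank-$2$ model. The same holds for certificates of instability.
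\end{rem}

\begin{rem}
The models \eqref{eq:A} mark the limits of general criteria and are not meant to describe a real population. Their feedback is non-local, and their number of nodes is very large. The matrix $K(\1)$ is reducible, which is unavoidable by Corollary~\ref{cor:decidable}.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
We examined the case left open by the stability criterion of the NBF-SIR model. At a simple critical equilibrium point of an analytic model, stability is determined by the dominant eigenvalue along one curve, and it is decidable for polynomial models with rational data. At a double one it is undecidable, already for quadratic interaction matrices of rank at most $2$ on a fixed number of nodes.

We do not know the least number of nodes for which undecidability occurs. It also remains open whether stability is decidable for affine interaction matrices, or for local feedback of higher rank, where $A_{ij}$ depends only on $x_i$ and $y_j$.

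\appendix
\section{Proof of Proposition~\ref{prop:test}}\label{app}
The test consists of oscillators. A first group makes a vector $a=(a_0,\dots,a_{m+1})$ sweep $\R^{m+2}$ as $s\to0$. A second group computes $\sin a_j$ by phase modulation. The function $T$ is large when $a/\pi$ is close to a suitable integer zero of the homogenization of $P$.

\paragraph{Definition of the test.}
Put
$$L=d+4\,,\qquad\nu_j=(j+1)(d+2)\,,\qquad\nu=\nu_{m+1}\,,\qquad\omega_j=s^{-\nu_j}\,,\qquad\Omega=s^{-L-2\nu-2}\,.$$
Consider the following system of dimension $k=4m+8$:
\begin{equation}\label{eq:osc}
\begin{aligned}
b_j'&=\omega_jc_j\,,& c_j'&=-\omega_jb_j\,,&& j=0,\dots,m+1\,,\\
b_*'&=\Omega c_*\,,& c_*'&=-\Omega b_*\,,\\
\hat b_j'&=\Omega\hat c_j\,,& \hat c_j'&=-\Omega(1+e_j)^2\hat b_j\,,&& j=0,\dots,m\,,
\end{aligned}
\end{equation}
where
$$a_j=b_j/s\,,\qquad e_j=(\omega_jc_j/s-b_j/s^2)/\Omega\,.$$
List the pairs $(b,c)$ in the order shown to form $\xi$. In each pair but the last, add $s^L$ times the first variable of the next pair to the second equation. The resulting field $F$ satisfies Definition~\ref{def:test}(i). Let $\tilde P(z_0,z)=z_0^dP(z/z_0)$, and define
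\begin{align*}
S_j&=\hat b_jc_*-\hat c_jb_*\,,\\
Q&=\big(1-(a_0-3)^2\big)a_1^2-a_{m+1}^2-b_*^2-c_*^2\,,\\
V&=\tilde P(a_0,\dots,a_m)^2+Q^2+\sum_{j=0}^mS_j^2\,,\\
T&=1+|\xi|^2+\sum_{j=0}^{m+1}\frac1{s^2+b_j^2+c_j^2}+\sum_{j=0}^m\frac{S_j^2}{s^2+a_j^2}+\frac{s^{2d}}{s^{2d+2}+V}\,.
\end{align*}
Each denominator is at least a power of $s$, so Definition~\ref{def:test}(ii) holds. The size is bounded by a computable function of $m$ and $d$.

\paragraph{Approximate invariants.}
Consider a run with $|\xi|\le1/s$. It satisfies \eqref{eq:osc} up to errors $O(s^{L-1})$. Hence $b_j'$ and $c_j'$ are $O(s^{-\nu-1})$, and
$$e_j=O(s^L)\,,\qquad e_j'=O(s^L)\,,\qquad a_j'=\Omega e_j+O(s^{L-2})\,.$$
The complex variable $\hat Z_j=\hat c_j+\ii(1+e_j)\hat b_j$ then satisfies $\hat Z_j'=\ii\Omega(1+e_j)\hat Z_j+O(s^{L-1})$. Fix antiderivatives $\theta_j$ of $\omega_j$ and $\Theta$ of $\Omega$. It follows that
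$$I_j=(c_j+\ii b_j)\exp(-\ii\theta_j)\,,\qquad I_*=(c_*+\ii b_*)\exp(-\ii\Theta)\,,\qquad \hat I_j=\hat Z_j\exp(-\ii\Theta-\ii a_j)$$
have derivatives $O(s^{L-3})=O(s^{d+1})$. They therefore have limits $I_j^0,I_*^0,\hat I_j^0$ at the left endpoint of the run, even if that endpoint is $0$, and they stay within $O(s^{d+2})$ of these limits. With $\chi_j=\hat I_j^0\,\overline{I_*^0}$, we obtain for small $s$
\begin{equation}\label{eq:asym}
\begin{gathered}
\xi=O(1)\,,\qquad b_j^2+c_j^2=|I_j^0|^2+O(s^{d+1})\,,\qquad b_*^2+c_*^2=|I_*^0|^2+O(s^{d+1})\,,\\
a_j=s^{-1}\operatorname{Im}\big(I_j^0\exp(\ii\theta_j)\big)+O(s^{d+1})\,,\qquad S_j=\operatorname{Im}\big(\chi_j\exp(\ii a_j)\big)+O(s^{d+1})\,.
\end{gathered}
\end{equation}
Here the constants depend on the run only through a bound on the limits.

\paragraph{If $\mc Z_P$ is finite, the test passes.}
Choose $R>0$ with $R>\pi|z_1|$ for every $z_1$ in $\mc Z_P$. For small $\sigma$, let $\xi^\sigma$ be the point at which $I_j=\hat I_j=1$ and $I_*=R$ when $s=\sigma$. It is found by solving for the pairs in order, and it is bounded uniformly in $\sigma$. A run from $\xi^\sigma$ satisfies \eqref{eq:asym}, uniformly in $\sigma$, as long as $|\xi|\le1/s$. Since \eqref{eq:asym} includes $\xi=O(1)$, by continuity it holds for all $s$ below a constant $s_*$.

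Now $S_j=R\sin a_j+O(s^{d+1})$, so $S_j^2=O(s^2+a_j^2)$. Thus all terms of $T$ but the last are bounded, and it suffices to prove that $V\ge s^{2d}$ for small $s$.

Assume that $V<s^{2d}$. Then $\sin a_j=O(s^d)$, so $a_j=\pi z_j+O(s^d)$ for some integers $z_0,\dots,z_m$. Since $a=O(1/s)$, the gradient of $\tilde P$ near $(a_0,\dots,a_m)$ is $O(s^{1-d})$. Hence
$$\pi^d\tilde P(z_0,\dots,z_m)=\tilde P(a_0,\dots,a_m)+O(s)=O(s)\,,$$
and the integer $\tilde P(z_0,\dots,z_m)$ vanishes for small $s$. Moreover, $|Q|<s^d$ gives
$$\big(1-(a_0-3)^2\big)a_1^2\ge R^2-O(s)>0\,.$$
This forces $2<a_0<4$, so that $z_0=1$ and $z_1$ is in $\mc Z_P$. It also forces $\pi|z_1|\ge R-O(s)$, which for small $s$ contradicts the choice of $R$.

\paragraph{If $\mc Z_P$ is infinite, the test fails.}
Assume that a run on $(0,s_1]$ satisfies $T\le1/s$. Then $|\xi|\le1/s$, so \eqref{eq:asym} holds. Every $I_j^0$ is nonzero, for otherwise the first sum in $T$ would be of order $s^{-2}$. We claim that, for every $a^*$ in $\R^{m+2}$,
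\begin{equation}\label{eq:sweep}
a(s)=a^*+O(s^{d+1})\qquad\text{along a sequence }s\to0\,.
\end{equation}
From here on, constants may depend on the run and on $a^*$.

Let $\tilde a_j=s^{-1}\operatorname{Im}(I_j^0\exp(\ii\theta_j))$, and let $\sigma$ be small. On each subinterval of $[\sigma,2\sigma]$ of length $2\pi(2\sigma)^{\nu_j}$, the phase $\theta_j$ increases by at least $2\pi$. There $\tilde a_j$ takes every value of modulus at most $|I_j^0|/(2\sigma)$, and in particular the value $a_j^*$. Starting from $\sigma_{-1}=\sigma$, we can thus choose $\sigma_0,\dots,\sigma_{m+1}$ in $[\sigma,2\sigma]$ with
$$\tilde a_j(\sigma_j)=a_j^*\,,\qquad 0\le\sigma_j-\sigma_{j-1}\le2\pi(2\sigma)^{\nu_j}\,.$$
For $j\le m$ we have $\sigma_{m+1}-\sigma_j=O(\sigma^{\nu_{j+1}})$, and $\tilde a_j'=O(\sigma^{-\nu_j-1})$ on $[\sigma,2\sigma]$. Since $\nu_{j+1}-\nu_j-1=d+1$, the points $s=\sigma_{m+1}$ satisfy \eqref{eq:sweep}.

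Apply \eqref{eq:sweep} first with $a^*=\0$. Along the sequence, $S_j\to\operatorname{Im}\chi_j$ and $S_j^2/(2s^2)\le T\le1/s$ for small $s$. Hence every $\chi_j$ is real, and $S_j=\chi_j\sin a_j+O(s^{d+1})$.

Since $\mc Z_P$ is infinite, $P$ has an integer zero $z$ with $(1-(\pi-3)^2)\pi^2z_1^2\ge|I_*^0|^2$. Let $r$ be the square root of the difference of the two sides, and apply \eqref{eq:sweep} with $a^*=(\pi,\pi z_1,\dots,\pi z_m,r)$. Along the sequence, $\tilde P(a_0,\dots,a_m)$, $Q$ and all $S_j$ are $O(s^{d+1})$, so that $V=O(s^{2d+2})$. The last term of $T$ is then at least a positive constant times $s^{-2}$. This contradicts $T\le1/s$. \qed

\end{document}
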